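# The Exact Accuracy of Seed Based Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seed based method is handed a few members of a community and must find the others. We determine how well this can be done when the community has volume $k$, conductance at most $\phi$ and internal spectral gap at least $\lambda$, and the rest of the graph is arbitrary. The largest fraction of the community that an output of volume $k$ can be guaranteed to capture is exactly $\max\{0,1-\phi/\lambda\}$. Thus $\phi=\lambda$ is a sharp threshold for recovery, even for overlapping communities of conductance close to one. A local algorithm, consisting of a heat kernel and a convex program, comes arbitrarily close to this value. We also find the worst-case error of graph diffusions, up to constants, for fixed $\lambda$. The heat kernel is optimal among all diffusions, and it beats personalized PageRank by a factor that can reach order $\log\log k$.

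## 1 Introduction

Seed based community detection starts from a few known members of a community and tries to find the rest without reading the whole network. Its standard tools are graph diffusions. Kloster and Gleich [8] gave a deterministic local algorithm for the heat kernel diffusion, and observed that it matches ground-truth communities better than personalized PageRank does. That observation raises two questions. Is the heat kernel provably the more accurate diffusion? And how accurate can any method be?

Conductance alone cannot answer them, since a set of small conductance may be disconnected. Following Zhu, Lattanzi and Mirrokni [22], we also ask that the community have internal spectral gap $\lambda$. They proved that PageRank recovers such a community with relative error $O(\kappa)$, where
$$\kappa=\frac{\phi\ln k}{\lambda}.$$
Kloster and Gleich suggested that their analysis should have a heat kernel counterpart. A bound of this form says nothing about large communities of constant conductance. Semidefinite programs on the whole graph [14] avoid the logarithm, but need $\lambda$ to exceed $\phi$ by a sufficiently large constant factor.

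This paper answers both questions. Write $L=\min\{\ln\ln k,\ \ln(e/\kappa)\}$ when $\kappa\le1$.

| Method | Worst-case error | Theorems |
|---|---|---|
| PageRank, with its best parameter | $\Theta(\kappa)$ | 2 and 4 |
| Heat kernel, and the best of all diffusions | $\Theta(\kappa/L)$ | 2 and 4 |
| The best of all algorithms | misses exactly a $\min\{1,\phi/\lambda\}$ fraction | 1 and 3 |

The last row holds for every $\phi$ and $\lambda$. The lower bounds in the first two rows hold for fixed $\lambda$ and the range of $\phi$ given in Theorem 2.

**Summary of contributions**

- We give an algorithm with accuracy arbitrarily close to $1-\phi/\lambda$. With one seed it runs in polynomial time. With two seeds its work is independent of the size of the graph.
- We prove that no algorithm does better with any fixed number of seeds, whatever its running time.
- The transition at $\phi=\lambda$ is all-or-nothing. Below it, constantly many seeds confine 99% of the community to a set of volume $O(k)$. At or above it, they cannot be guaranteed to confine 1%.
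- We prove a heat kernel error bound that is stronger than the PageRank bound of [22]. PageRank cannot match it, and no diffusion can improve its order.

## 2 Preliminaries

The graph is finite and undirected, with parallel edges and loops allowed. Its adjacency matrix is $A$, its degrees are $d_x=\sum_yA_{xy}\ge1$, and $D$ is the diagonal degree matrix. Put $P=AD^{-1}$. Functions on vertices carry the inner product $\langle f,g\rangle=\sum_xd_xf_xg_x$ and its norm. We write $a_+=\max\{a,0\}$, and $\operatorname{clip}(a)$ for the point of $[0,1]$ nearest to $a$. Work counts real arithmetic operations, random samples and adjacency list accesses.

**Communities.** Let $\operatorname{vol}(S)=\sum_{x\in S}d_x$, and let $\partial(S)$ count the edges leaving $S$. Take $0<\phi<1$, $0<\lambda\le1$ and $k\ge16$. A set $C$ is a *$(\phi,\lambda,k)$-community* if

- $\operatorname{vol}(C)=k$ and $\partial(C)\le\phi k$, and
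- the induced subgraph on $C$ is connected, and its own random walk has second largest eigenvalue at most $1-\lambda$.

Put $\theta=1-\phi$ and $m=k-\partial(C)\ge\theta k$. The induced walk has stationary distribution $\pi_x=\frac1m\sum_{y\in C}A_{xy}\le d_x/m$. Its Dirichlet form is
$$\mathcal E(f)=\frac1{2m}\sum_{x,y\in C}A_{xy}(f_x-f_y)^2.$$
The gap condition says that $\mathcal E(f)\ge\lambda\operatorname{Var}_\pi f$, or equivalently
$$\frac1m\sum_{x,y\in C}A_{xy}f_xf_y\le(1-\lambda)\,\mathbb E_\pi f^2+\lambda(\mathbb E_\pi f)^2.\tag{1}$$
For positive $f$, pairing $(x,y)$ with $(y,x)$ and using $\cosh a\ge1+a^2/2$ gives
$$\frac1m\sum_{x,y\in C}A_{xy}\frac{f_y}{f_x}\ge1+\mathcal E(\ln f).\tag{2}$$

**Accuracy.** An algorithm receives the graph, the parameters $\phi,\lambda,k$, and independent seeds drawn from $\pi$. It returns a set $S$ of expected volume at most $k$. Its *accuracy* is $\mathbb E\,\pi(S)$. When the graph and the community are both regular and $|S|=|C|$, the quantity $\pi(S)$ is the precision, the recall and the $F_1$ measure.

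For diffusions we impose no volume budget and use the *error* $\Delta(S)=\operatorname{vol}(S\triangle C)/k$. An algorithm that respects the budget has $\mathbb E\Delta(S)\le2(1-\mathbb E\pi(S))+2\phi$.

**The heat operator.** Let $H_t=\exp\{-t(I-D^{-1}A)\}$. Its kernel, defined by $(H_tf)_x=\sum_yp_t(x,y)d_yf_y$, is symmetric. Restricting $D^{-1}A$ to a set $S$ gives the killed operator $H_t^S$, which is entrywise at most $H_t$. Since $1-e^{-ta}\le ta$,
$$\langle 1_C,H_t1_{V\setminus C}\rangle=\langle1_C,(I-H_t)1_C\rangle\le t\,\partial(C).\tag{3}$$

## 3 Finding accurate communities with diffusions

A diffusion from a seed $s$ is a vector $f=\sum_{j\ge0}\alpha_jP^je_s$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. Sort the support of $f$ by decreasing $f_x/d_x$. A *sweep set* is any prefix of this order.

**The personalized PageRank diffusion** [1] has $\alpha_j=(1-\alpha)\alpha^j$.

**The heat kernel diffusion** [5] has $\alpha_j=e^{-t}t^j/j!$, so that $f_y/d_y=p_t(s,y)$.

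We will need it for large $t$, where the truncated iteration of Spielman and Teng [19] suffices. At each step, erase the entries below $\zeta d_x$. A step then costs $O(1/\zeta)$. Because $Pd=d$, the $j$th iterate falls short of $P^je_s$ by at most $(j+1)\zeta d$ entrywise. Summing the first $O(t+\ln(1/\omega))$ iterates with Poisson weights estimates $p_t(s,\cdot)$ from below, to within $\omega$, with work
$$O\big((t+\ln(2/\omega))^2/\omega\big).\tag{4}$$

**Heat kernels compared to PageRank.** A walk may need about $\lambda^{-1}\ln k$ steps to reach a typical member of $C$. Shorter walks add nothing to that member's score, but they can already fill a tightly knit set next to $C$. Decreasing coefficients must give these short walks at least as much weight as the useful ones. The heat kernel can skip them. Its values on $C$ are then nearly equal, which permits a threshold close to $1/k$. Appendix B shows that few outside vertices can reach so high a threshold.

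## 4 Algorithm

**Our objective.** For $\phi<\lambda$ we want accuracy close to $1-\phi/\lambda$. When $\phi/\lambda$ is constant, almost every walk may leave $C$ before it mixes, and a vertex may belong to many different communities.

**Outline of algorithm.** We run the heat kernel from one seed until the little heat remaining in $C$ has spread out. This produces a region $U$ that contains most of $C$. A convex program on $U$ then assigns a fractional community to every vertex at once. The second seed selects one of these.

### 4.1 Choosing the region

Fix $0<\varepsilon\le1-\phi/\lambda$ and put
$$c_\varepsilon=\tfrac12\sqrt\varepsilon\,e^{-4/\varepsilon},\qquad t=\frac{\ln(2k/c_\varepsilon^2)}{\lambda-\phi},\qquad\omega=e^{-\lambda t}.\tag{5}$$
Estimate $p_t(s_1,\cdot)$ from below to within $\omega/2$. Let $U$ consist of the vertices whose estimate is at least $\omega/2$. Then
$$N:=\operatorname{vol}(U)\le2/\omega=O_\varepsilon\big(k^{1+\phi/(\lambda-\phi)}\big).\tag{6}$$

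### 4.2 Deriving a convex program

The program has two matrix variables indexed by $U$. The entry $Y_{xy}\in[0,1]$ is the intended probability of returning $y$ from seed $x$. The matrix $X$ is positive semidefinite, which lets us apply (1). With $\eta=\varepsilon\phi$, define
$$r_x=\frac1k\sum_yd_yY_{xy},\qquad Z_{xy}=\sqrt{(Y_{xy}+\eta)(Y_{yx}+\eta)}.$$
Each edge pays a loss $\ell(a)=\int_a^\infty w(b)\,db$, where
$$w(a)=\begin{cases}1,&a\le\theta^2,\\ \theta^2/a,&\theta^2<a<1,\\0,&a\ge1.\end{cases}$$
This loss is a truncated negative logarithm. It is convex, nonnegative and 1-Lipschitz, with subgradient $-w$ and $\ell(0)\le1$. Using $\theta^2/a\ge2\theta-a$ on the middle interval, we have for every real $a$
$$a\,w(a)\le\theta^2,\qquad(1-a)\,w(a)\ge1-\phi^2-a.\tag{7}$$
We minimize the convex function
$$\begin{aligned}J(X,Y)={}&\sum_{x,y}A_{xy}\,\ell(X_{xy})+\sum_xd_x(X_{xx}-1)_+\\&+\frac1{\theta k}\sum_{x,y}d_xd_y(X_{xy}-Z_{xy})_++2\sum_xd_x(r_x-1)_+,\end{aligned}\tag{8}$$
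where all indices range over $U$.

### 4.3 The hk-convex algorithm

Given seeds $s_1$ and $s_2$:

1. Compute $U$ from $s_1$.
2. Find a feasible pair $(X,Y)$ whose expected value is within $\varepsilon\phi\eta\theta k$ of the minimum of (8).
3. Set $\hat Y_{xy}=Y_{xy}/\max\{1,r_x\}$ on $U\times U$, and $\hat Y_{xy}=0$ elsewhere.
4. Put each vertex $y$ into $S$ with probability $\hat Y_{s_2y}$.

Step 3 ensures $\mathbb E\operatorname{vol}(S)\le k$ for every choice of seeds.

### 4.4 Outline of convergence result

View $X$ as a Gram matrix. The proof tilts the vectors of $C$ slightly toward a new common direction, and moves the rows of $Y$ indexed by $C$ toward $1_C$. The geometric mean in $Z$ allows this without increasing any penalty or changing any other row of $Y$.

Suppose $X_{xy}=a$ on the internal edges. To first order, the move gains $\theta^2m(1/a-1)$ on those edges and loses at most $\theta^2\partial(C)$ on the boundary. At a minimum, therefore, $a\ge1-\phi$. Inequality (1) turns this into an average of at least $1-\phi/\lambda$ over all pairs in $C$, and the third term of (8) transfers the bound to $Y$. Theorem 3 in Appendix A makes this precise and bounds the work.

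## 5 Related Work

**Well-connected communities.** The closest local guarantee is that of Zhu et al. [22]. Orecchia and Zhu [17] improve the conductance of its output under the same hypothesis. Capacity releasing diffusion [20] uses a combinatorial hypothesis that also contains a logarithm. Clustering oracles handle small constant $\phi$ when the whole graph splits into expanders [7], and a recent preprint [24] treats sublinear-time clustering of expanders with sparse boundary in arbitrary surroundings. Our concern is the exact accuracy, and the range of $\phi$ all the way up to $\lambda$.

**Semidefinite programs.** Makarychev, Makarychev and Vijayaraghavan [14] give global constant-factor approximations around a planted expander, using the crude programs of [10]. We take from them the idea of comparing an optimum with a copy modified only on the hidden set. Passing from edges to all pairs by (1) is familiar from unique games on expanders [3]. The logarithmic loss and the coupling of $X$ to an asymmetric $Y$ are what give the exact value.

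**Comparing diffusions.** Optimal coefficients have been studied for block models [9, 12]. We know of no earlier worst-case separation between the accuracies of the heat kernel and PageRank. Our logarithmic test functions are the classical device of Nash [16] and Moser [15]. Running a walk far beyond its escape time, at a polynomial cost in volume, comes from [11, 18]. Noisy hypercubes appear as hard inputs for local partitioning in [4].

**Fast methods for diffusions.** The cost of computing both diffusions has fallen considerably since [8]; see [13, 21]. Those results concern how quickly the vector can be approximated, whereas ours concern what it reveals.

## 6 Worst-Case Results

In place of experiments, we compare the methods on two families of graphs where they can be analyzed completely.

### 6.1 A limit for all algorithms

**Theorem 1.** *Fix $\phi$, $\lambda$, a number of seeds $r$, and $b,\delta>0$. There are a graph and a volume $k$ with the following property. Every algorithm that uses $r$ seeds and has $\mathbb E\operatorname{vol}(S)\le bk$ satisfies*
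$$\mathbb E\,\pi(S)\le b\,(1-\phi/\lambda)_++\delta$$
*on some $(\phi,\lambda,k)$-community of that graph.*

*Proof.* Choose a rational $\beta\in(0,1)$ slightly above $(1-\phi/\lambda)_+$, so that $\lambda(1-\beta)<\phi$. Then choose a rational $\rho\in[0,1-\lambda]$ with $(1-\rho)(1-\beta)\le\phi$.

Let $\mu$ be the product measure on $\{0,1\}^n$ in which each bit is 1 with probability $\beta$. Consider the walk that independently keeps each bit with probability $\rho$ and otherwise resamples it. This walk is reversible with rational probabilities, so it is the walk of a graph with degrees proportional to $\mu$.

Let $C_i=\{x:x_i=1\}$. These sets have a common volume $k=\beta\operatorname{vol}(V)$ and boundary $(1-\rho)(1-\beta)k$. The induced walk on $C_i$ is the same walk on $n-1$ bits, with second eigenvalue $\rho$. So each $C_i$ is a $(\phi,\lambda,k)$-community.

The distribution $\pi$ of $C_i$ has density $f_i(x)=x_i/\beta$ with respect to $\mu$. The seed tuple $s$ has density $F_i(s)=\prod_{j\le r}f_i(s_j)\le\beta^{-r}$. Let $a_s(y)$ be the probability that the algorithm returns $y$ given $s$. Its accuracy on $C_i$ is
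$$\mathbb E_{s\sim\mu^r}\Big[F_i(s)\,\mathbb E_\mu a_s\Big]+\mathbb E_{s\sim\mu^r}\Big[F_i(s)\,\mathbb E_\mu\big(a_s(f_i-1)\big)\Big].$$
The budget bounds the first term by $b\beta$.

The functions $f_i-1$ are orthogonal in $L^2(\mu)$, with squared norms at most $1/\beta$, and $0\le a_s\le1$. By the Bessel and Cauchy–Schwarz inequalities, the second term averages over $i$ to at most $\beta^{-r}(\beta n)^{-1/2}$. Take $n$ large. ∎

For $\lambda<1$ this graph can be made simple. Take $\rho>0$ and replace the two values of a bit by two equal blocks of vertices. Replace each of the three edge weights by a simple regular expander of proportional degree, bipartite between the blocks, whose nontrivial normalized singular values are at most $\rho$. The tensor power has the same parameters, and the proof is unchanged.

### 6.2 A limit for diffusions

**Theorem 2.** *Fix $\lambda\in(0,1)$. There is $c>0$ such that, for all large $n$ and all $\phi\in[n^{-1/4},c/\ln n]$, some $k\in[n,n^2]$ has the following property. For every choice of coefficients $\alpha_j$, there is a graph with a $(\phi,\lambda,k)$-community in which every sweep set from every seed has*
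$$\Delta(S)\ge c\,\kappa/L.$$
*If the coefficients are nonincreasing, as for PageRank, the bound improves to $\Delta(S)\ge c\,\kappa$.*

*Proof.* Constants in this proof may depend on $\lambda$.

**The graph.** Take a $d$-regular graph $G_0$ on $n$ vertices with gap at least $\lambda$. Such graphs exist for all large $n$ when $d$ is a large even constant [6]. Put
$$R=\lfloor\tfrac12\log_dn\rfloor,\qquad\psi=1/\lceil3/\phi\rceil,\qquad\delta=1/R,\qquad\rho_1=\psi R,\qquad\rho_0=1-\rho_1.$$
For small $c$ we have $\rho_1\le1/4$. Let $\tau$ be an integer with $400\le\tau\le R/4$, chosen below, and put $\eta=\psi\tau$.

The community consists of two copies $v^0,v^1$ of each vertex $v$ of $G_0$. There are two further vertices, a trap $B$ and a sink $Z$. The edge weights are:

- $\rho_i\rho_j(1-\psi)/d$ between $v^i$ and $w^j$, whenever $v\sim w$;
- $\rho_i\psi$ between $v^i$ and $B$, with a loop that brings the degree of $B$ to $n\eta$;
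- $\psi/(1-\delta)$ between $v^1$ and $Z$, with a very heavy loop at $Z$.

Thus $v^0$ has degree $\rho_0$ and $v^1$ has degree $\rho_1/(1-\delta)$. The community has volume between $n$ and $3n/2$, and boundary at most $3\psi n$. Splitting vertices adds only zero eigenvalues, so its gap is at least $\lambda$.

Multiplying by $d\psi^{-3}(R-1)$ makes the weights integers. This gives $k\in[n,n^2]$ and $\psi R=\Theta(\kappa)$, with $\kappa\le1$ for small $c$. We continue with the unscaled weights.

We claim that every sweep set has $\Delta\ge\eta/400$ once the loop at $Z$ is heavy enough. Otherwise one seed and one set $S$ violate this for arbitrarily heavy loops. Such an $S$ omits $B$, so each of its vertices scores at least as much as $B$. These inequalities survive in the limit, where the normalized value at $Z$ is always zero. We work in that limit. We may assume $\alpha_0<1$, since otherwise $S$ contains at most the seed.

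**The walk.** Put $u_j=D^{-1}P^je_s$ and $b_j=u_j(B)$. Let $W_j(v)=\rho_0u_j(v^0)+\rho_1u_j(v^1)$, and let $a_j$ be the mean of $W_j$. With $Q$ the walk matrix of $G_0$,
$$u_{j+1}(v^0)=(1-\psi)(QW_j)(v)+\psi b_j,\qquad u_{j+1}(v^1)=(1-\delta)u_{j+1}(v^0).$$
Hence $W_{j+1}(v)=(1-\psi)u_{j+1}(v^0)$, and
$$a_{j+1}=(1-\psi)\big((1-\psi)a_j+\psi b_j\big),\qquad b_{j+1}=b_j+(a_j-b_j)/\tau.\tag{9}$$
The ratio $b_j/a_j$ starts at 0 and evolves by the increasing map
$$F(r)=\frac{r+(1-r)/\tau}{(1-\psi)(1-\psi+\psi r)}.$$
Since $\eta\le1/3$, we have $F(3/2)\le3/2$. So the ratio increases and stays at most $3/2$, which gives
$$(1-\psi)^2\le a_{j+1}/a_j\le1-\psi/2.$$
Put $r_*=1+\eta/4$. On $[0,r_*]$,
$$F(r)\ge(1+\psi/2)\big(r+(1-r)/\tau\big)\ge r+\frac{r_*-r}{2\tau},$$
where the second inequality is affine and is checked at the endpoints. Therefore
$$b_j\ge(1+\eta/4)\big(1-e^{-j/(2\tau)}\big)a_j.\tag{10}$$

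Call $v$ *far* if its distance in $G_0$ from the seed is at least $R$. All but a fraction $n^{-1/2}\le\psi$ of the vertices are far. Let $x_j=\frac1n\sum_{v\text{ far}}W_j(v)\le a_j$.

For $j<R$, a walk can reach a far vertex only through $B$. Also $b_i\le2b_j$ for $i<j<R$, because the ratio increases and $(1-\psi)^{2R}\ge1/2$. Thus
$$x_j\le a_j-(1-\psi)^{2j}a_0\le\psi\sum_{i<j}b_i\le b_j/2\qquad(j<R).\tag{11}$$

**What an accurate sweep requires.** Write $\hat x=\sum\alpha_jx_j$ and $\hat b=\sum\alpha_jb_j>0$. For far $v$, the score of $v^0$ is at least $\hat b$ if $v^0\in S$, and at least $(1+\delta)\hat b$ if $v^1\in S$.

Since $\Delta(S)<\eta/400$, the set $S$ omits at most a fraction $\eta/200$ of the vertices $v^0$, and at most $1/200$ of the vertices $v^1$. Using $\psi\le\eta/400$, we obtain
$$\hat x\ge(1-\psi)\Big(1-\frac\eta{200}-\psi+0.9\,\delta\Big)\hat b\ge\Big(1-\frac\eta{100}+\frac\delta2\Big)\hat b.\tag{12}$$

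**Arbitrary coefficients.** By (11) for $j<R$ and (10) for $j\ge R$,
$$\hat x\le\big(1-\eta/5+2e^{-R/(2\tau)}\big)\hat b.$$
Take $\tau=\lfloor R/(KL)\rfloor$ for a large constant $K$. This exceeds 400 for large $n$, and $\eta=\Theta(\kappa/(KL))$.

If $L=\ln\ln k$, then $2e^{-KL/2}<\delta/2$. If $L=\ln(e/\kappa)$, then $2e^{-KL/2}<\eta/10$. Either case contradicts (12).

**Nonincreasing coefficients.** Take $\tau=\lfloor R/4\rfloor$, so that $\eta=\Theta(\kappa)$. By (9), $b_j\le a_0$ for all $j$, and
$$\sum_{j\le M}(a_j-b_j)=\tau b_{M+1}\in[0,\tau a_0].$$
For $M\ge R$, the first inequality of (11) now gives
$$\sum_{j\le M}x_j\le\sum_{j\le M}a_j-\frac{Ra_0}2\le\sum_{j\le M}b_j-\tau a_0\le\Big(1-\frac\eta2\Big)\sum_{j\le M}b_j.$$
The last step uses $\sum_{j\le M}b_j\le\sum_ja_j\le2a_0/\psi$. For $M<R$ the same conclusion follows directly from (11).

A nonincreasing summable sequence is a nonnegative combination of indicators of initial segments. Hence $\hat x\le(1-\eta/2)\hat b$, again contradicting (12). ∎

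In each case only the loop at $Z$ depends on the coefficients, and every sufficiently heavy loop works. Choosing the coefficients at random, or trying finitely many choices, therefore does not help.

## 7 Conclusions

Recovery from a few seeds can be guaranteed exactly when a community's conductance is below its internal spectral gap, and the ratio of the two is the fraction that must be lost. Among diffusions, the advantage that Kloster and Gleich observed for the heat kernel has a worst-case counterpart.

These results have limitations. The work bound for hk-convex has large exponents, and we do not claim that the method is practical. We have not determined whether one seed suffices locally for the exact value, or whether that value can be attained with nearly linear work up to the threshold. Theorem 2 concerns exact diffusion vectors, and its graphs have parallel edges and loops.

## References

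[1] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.

[2] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. J. ACM, 2016.

[3] S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, N. Vishnoi. Unique games on expanding constraint graphs are easy. STOC 2008.

[4] S. O. Chan, T. C. Kwok, L. C. Lau. Random walks and evolving sets: faster convergences and limitations. SODA 2017.

[5] F. Chung. The heat kernel as the pagerank of a graph. PNAS, 2007.

[6] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. AMS, 2008.

[7] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. SODA 2021.

[8] K. Kloster, D. F. Gleich. Heat kernel based community detection. KDD 2014.

[9] I. Kloumann, J. Ugander, J. Kleinberg. Block models and personalized PageRank. PNAS, 2017.

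[10] A. Kolla, K. Makarychev, Y. Makarychev. How to play unique games against a semi-random adversary. FOCS 2011.

[11] T. C. Kwok, L. C. Lau. Finding small sparse cuts by random walk. RANDOM 2012.

[12] P. Li, E. Chien, O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. NeurIPS 2019.

[13] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959.

[14] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Approximation algorithms for semi-random graph partitioning problems. STOC 2012; arXiv:1205.2234.

[15] J. Moser. On Harnack's theorem for elliptic differential equations. Comm. Pure Appl. Math., 1961.

[16] J. Nash. Continuity of solutions of parabolic and elliptic equations. Amer. J. Math., 1958.

[17] L. Orecchia, Z. A. Zhu. Flow-based algorithms for local graph clustering. SODA 2014.

[18] S. Oveis Gharan, L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. FOCS 2012.

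[19] D. Spielman, S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. SIAM J. Comput., 2013.

[20] D. Wang, K. Fountoulakis, M. Henzinger, M. Mahoney, S. Rao. Capacity releasing diffusion for speed and locality. ICML 2017.

[21] R. Yang et al. Efficient estimation of heat kernel PageRank for local clustering. SIGMOD 2019.

[22] Z. A. Zhu, S. Lattanzi, V. Mirrokni. A local algorithm for finding well-connected clusters. ICML 2013; arXiv:1304.8132.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[24] Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239.

## Appendix A. Convergence theory

**Theorem 3.** *Let $C$ be a $(\phi,\lambda,k)$-community in any graph, and let $0<\varepsilon\le1-\phi/\lambda$. From two seeds, hk-convex returns a set $S$ with*
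$$\mathbb E\operatorname{vol}(S)\le k,\qquad\mathbb E\,\pi(S)\ge1-(1+7\varepsilon)\frac\phi\lambda.$$
*Its work is $O_\varepsilon\big(k^{1+17\phi/(\lambda-\phi)}\phi^{-20}\log^4k\big)$. With $U=V$, one seed gives the same guarantee with work polynomial in $\operatorname{vol}(V)$, $1/\phi$ and $1/\varepsilon$.*

Together with Theorem 1 for $b=1$, this shows that the optimal worst-case accuracy is $(1-\phi/\lambda)_+$ for every fixed number of seeds.

We begin with the walk killed on leaving $C$.

**Lemma 1.** *Suppose $\phi<\lambda$. The restriction of $D^{-1}A$ to $C$ has a positive unit eigenvector $g$ with eigenvalue $\theta_1\in[\theta,1]$, and its other eigenvalues are at most $1-\lambda$. Moreover $\|g-k^{-1/2}1_C\|^2\le2\phi/\lambda$, and*
$$p_t(x,y)\ge e^{-\phi t}g_xg_y-e^{-\lambda t}\qquad(x,y\in C).\tag{13}$$

*Proof.* Let $g$ be the Perron vector. The unit vector $u=k^{-1/2}1_C$ has Rayleigh quotient $m/k\ge\theta$. On the hyperplane $\mathbb E_\pi f=0$, inequality (1) bounds the quotient by $1-\lambda$. This proves the eigenvalue claims.

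Expanding $u$ in eigenvectors gives $\phi\ge\lambda(1-\langle u,g\rangle^2)$. Hence $\|g-u\|^2=2-2\langle u,g\rangle\le2\phi/\lambda$.

For (13), expand the kernel of $H_t^C$ in orthonormal eigenvectors $g^{(i)}$. Since $\sum_i(g^{(i)}_x)^2=1/d_x\le1$, the terms other than that of $g$ total at most $e^{-\lambda t}$ in absolute value. ∎

The region $U$ may miss part of $C$, and a sharp cut around that part could cross too many edges. The next lemma supplies a gradual cutoff.

**Lemma 2.** *Let $0<\varepsilon\le1-\phi/\lambda$. There is $\chi:V\to[0,1]$, with support $K\subseteq C$, such that*
$$\mathcal E(\chi)\le\varepsilon\phi,\qquad\pi(\chi<1)\le\varepsilon\phi/\lambda,\qquad g_x\ge c_\varepsilon/\sqrt k\quad(x\in K).$$

*Proof.* Note that $\theta\ge\varepsilon$. The eigenvalue equation gives $\sum_{x,y\in C}A_{xy}g_y/g_x=\theta_1k\le k$. Put $h=\sqrt m\,g$. By (2) and the gap condition,
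$$\mathcal E(\ln h)\le\frac km-1\le\frac\phi\varepsilon,\qquad\operatorname{Var}_\pi(\ln h)\le\frac\phi{\varepsilon\lambda}\le\frac1\varepsilon.$$

We have $\mathbb E_\pi h^2\le1$. Applying (1) to $h$ gives $(\mathbb E_\pi h)^2\ge1-\phi/\lambda\ge\varepsilon$. By the Paley–Zygmund inequality, $\pi(h\ge\sqrt\varepsilon/2)\ge\varepsilon/4$. Chebyshev's inequality then forces
$$\mu:=\mathbb E_\pi\ln h\ge\ln(\sqrt\varepsilon/2)-2/\varepsilon.$$

Define $\chi=\operatorname{clip}\big(2+\varepsilon(\ln h-\mu)\big)$ on $C$. Then $\mathcal E(\chi)\le\varepsilon^2\mathcal E(\ln h)$ and $\pi(\chi<1)\le\varepsilon^2\operatorname{Var}_\pi(\ln h)$. On the support, $\ln h>\mu-2/\varepsilon$, so $h\ge c_\varepsilon$. ∎

The following lemma is the main step.

**Lemma 3.** *Let $\chi:V\to[0,1]$ be supported on $C\cap U$. If $(X,Y)$ is feasible and $J(X,Y)\le\min J+\xi$, then*
$$\mathbb E_{x,y\sim\pi}\hat Y_{xy}\ge\mathbb E_\pi\chi^2-\frac\phi\lambda-\frac{2\mathcal E(\chi)}\lambda-2\eta-\frac\xi{\eta\lambda m}.$$

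*Proof.* Put $z=\sqrt\eta\,\chi$ and $\sigma_x=\sqrt{1+z_x^2}$. Define the feasible pair
$$X'_{xy}=\frac{X_{xy}+z_xz_y}{\sigma_x\sigma_y},\qquad Y'_{xy}=\frac{Y_{xy}+z_x^2\,1_C(y)}{\sigma_x^2},$$
with associated quantities $Z'$ and $r'$. We will use
$$z_xz_y\le\sigma_x\sigma_y-1\le\tfrac12(z_x^2+z_y^2).\tag{14}$$
We bound the decrease in each term of (8).

*Edges.* Write $a=X'_{xy}$. Convexity, (7) and (14) give
$$\begin{aligned}\ell(X_{xy})-\ell(a)&\ge w(a)\big(z_xz_y-(\sigma_x\sigma_y-1)a\big)\\&=z_xz_y(1-a)w(a)-(\sigma_x\sigma_y-1-z_xz_y)\,a\,w(a)\\&\ge z_xz_y(1-\phi^2-a)-\tfrac12\theta^2(z_x-z_y)^2.\end{aligned}$$

*Diagonal.* Since $X_{xx}-1=\sigma_x^2(X'_{xx}-1)$, the positive part decreases by $z_x^2(X'_{xx}-1)_+$.

*Pairs.* By Cauchy–Schwarz, and because $z$ vanishes outside $C$, we have $\sigma_x\sigma_yZ'_{xy}\ge Z_{xy}+z_xz_y$. Thus $X_{xy}-Z_{xy}\ge\sigma_x\sigma_y(X'_{xy}-Z'_{xy})$. By (14), the positive part decreases by at least $z_xz_y(X'_{xy}-Z'_{xy})_+$.

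*Rows.* Since $\operatorname{vol}(C\cap U)\le k$, we have $r'_x-1\le(r_x-1)/\sigma_x^2$. The positive part decreases by at least $\frac12z_x^2(r_x-1)_+$.

For the rest of the proof, $x$ and $y$ are independent samples from $\pi$, and matrices are extended by zero outside $U$. Define
$$\Sigma=\frac1m\sum_{u,v}A_{uv}\chi_u\chi_vX'_{uv},\qquad P_1=\mathbb E\,\chi_x^2(X'_{xx}-1)_+,$$
$$P_2=\mathbb E\,\chi_x\chi_y(X'_{xy}-Z'_{xy})_+,\qquad P_3=\mathbb E\,\chi_x^2(r_x-1)_+.$$
The total decrease is at most $\xi$. Divide it by $\eta m$, and use $d_x\ge m\pi_x$, $m\ge\theta k$ and $\partial(C)/m\le\phi/\theta$. This gives
$$\frac\xi{\eta m}\ge(1-\phi^2)\big(\mathbb E\chi^2-\mathcal E(\chi)\big)-\Sigma-\theta^2\mathcal E(\chi)-\theta\phi+P_1+P_2+P_3.\tag{15}$$

The matrix with entries $\chi_u\chi_vX'_{uv}$ is positive semidefinite. Applying (1) to each term of a rank-one decomposition gives
$$\begin{aligned}\Sigma&\le(1-\lambda)\,\mathbb E\,\chi_x^2X'_{xx}+\lambda\,\mathbb E\,\chi_x\chi_yX'_{xy}\\&\le(1-\lambda)\,\mathbb E\chi^2+P_1+P_2+\lambda\,\mathbb E\,\chi_x\chi_yZ'_{xy}.\end{aligned}$$
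We have $Y'_{xy}\le Y_{xy}+\eta$ and $Y_{xy}\le\hat Y_{xy}+(r_x-1)_+$. The arithmetic–geometric mean inequality and the symmetry between $x$ and $y$ therefore give
$$\mathbb E\,\chi_x\chi_yZ'_{xy}\le\mathbb E\,\chi_x^2(Y'_{xy}+\eta)\le\mathbb E\hat Y_{xy}+P_3+2\eta.$$

Substitute these two bounds into (15). The terms $P_1,P_2,P_3$ there absorb those just introduced, leaving
$$\lambda\big(\mathbb E\hat Y_{xy}+2\eta\big)\ge(\lambda-\phi^2)\,\mathbb E\chi^2-\theta\phi-2\mathcal E(\chi)-\frac\xi{\eta m}.$$
The lemma follows because $\mathbb E\chi^2\le1$ and $\phi^2+\theta\phi=\phi$. ∎

We can now prove the accuracy claim of Theorem 3. Take $\chi$ and $K$ from Lemma 2. The first seed lies outside $K$ with probability at most $\varepsilon\phi/\lambda$. If it lies in $K$, then (5) and (13) give $p_t(s_1,y)\ge2\omega-\omega$ for all $y\in K$. Hence $K\subseteq U$.

The second seed is independent of $\hat Y$, so the conditional accuracy is $\mathbb E_{x,y\sim\pi}\hat Y_{xy}$. The bound in Lemma 3 is affine in $\xi$, and $\mathbb E\xi\le\varepsilon\phi\eta m$. The expected fraction missed is therefore at most $(1+6\varepsilon)\phi/\lambda$ when $s_1\in K$, and at most $(1+7\varepsilon)\phi/\lambda$ overall.

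When $U=V$, take $\chi=1_C$. The first seed is then unnecessary.

**Bounding work.** Put $q=\max\{1,N/k\}$. We may assume that $U$ is nonempty.

**Lemma 4.** *For every integer $T\ge\ln(2N)$, a randomized algorithm with work $O(NT^4)$ produces an implicit feasible pair $(X,Y)$ with*
$$\mathbb EJ(X,Y)-\min J=O\left(\frac{qN}{\theta\sqrt\eta}\sqrt{\frac{\ln(2N)}T}\right).$$
*Any entry of $Y$ can then be evaluated with work $O(T^2)$.*

*Proof.* We follow the matrix exponential and sketching approach of [2]. A density matrix is a positive semidefinite matrix of trace one, and $\bullet$ is the entrywise inner product. We use two regret bounds, both valid for arbitrary sequences.

- **Matrix multiplicative weights [2].** Let $M_i$ be symmetric, of dimension at most $2N$ and norm at most $\Lambda$. Let $\rho_i$ be the density matrix proportional to $\exp\{-\beta\sum_{j<i}M_j\}$, where $\beta=\Lambda^{-1}\sqrt{\ln(2N)/T}$. Then $\sum_{i\le T}M_i\bullet(\rho_i-\rho)\le2\Lambda\sqrt{T\ln(2N)}$ for every density matrix $\rho$.
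- **Projected gradient descent [23].** If $|q_i|\le\Gamma$, $y_1=0$ and $y_{i+1}=\operatorname{clip}(y_i-q_i/(\Gamma\sqrt T))$, then $\sum_{i\le T}q_i(y_i-y)\le\Gamma\sqrt T$ for every $y\in[0,1]$.

Since $J(0,0)\le N$, there is a minimizer $(X^*,Y^*)$, and it has $\sum_xd_xX^*_{xx}\le2N$. Every such matrix is $2N\,D^{-1/2}\rho_{UU}D^{-1/2}$ for a density matrix $\rho$ with one extra coordinate. We use this correspondence throughout.

Subgradients of $J$ in $X$ are bounded entrywise by $W=A+D+dd^T/(\theta k)$, restricted to $U$. Row $x$ of $W$ sums to at most $\Lambda d_x$, where $\Lambda=2+q/\theta$. Any symmetric matrix $G$ with these bounds on its absolute row sums has $\|D^{-1/2}GD^{-1/2}\|\le\Lambda$. Consequently $\|X\|_W:=\sum W_{xy}|X_{xy}|$ is at most $2N\Lambda$ times the trace norm of the corresponding $\rho$.

Round $i$ holds $\rho_i$, its matrix $X_i$, and $Y_i$ implicitly, starting from $Y_1=0$. It performs three operations.

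*1. Sketch $X_i$.* Multiply $\exp\{-\frac\beta2\sum_{j<i}M_j\}$ by a standard Gaussian matrix with $T$ columns, obtaining $F$. Let $\tilde X_i$ correspond to $FF^T/\operatorname{tr}(FF^T)$.

The unbiased Gaussian estimate of entry $(x,y)$ of a density matrix $\rho$ has mean absolute error at most $\sqrt{2\rho_{xx}\rho_{yy}/T}$. Also $\sum W_{xy}\sqrt{X_{xx}X_{yy}}\le2N\Lambda$ for $X=X_i$. Normalizing the trace changes the estimate by at most $\sqrt{2/T}$ in expected trace norm. Finally, the exponent has norm at most $T$, so a Taylor polynomial of degree $O(T)$ has relative error $e^{-T}$. Together these give
$$\mathbb E\|\tilde X_i-X_i\|_W=O(N\Lambda/\sqrt T).$$

*2. Sample a subgradient.* Let $G_i$ be the subgradient in $X$ at $(\tilde X_i,Y_i)$. Its only dense part has entries $d_xd_yI_{xy}/(\theta k)$, where $I_{xy}$ indicates $(\tilde X_i)_{xy}>Z_{xy}$.

List the vertices cyclically as $x_1,\dots,x_N$, repeating each vertex $x$ exactly $d_x$ times. Choose a uniform shift $h$ and replace the dense part by
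$$\frac N{2\theta k}\sum_{a=1}^NI_{x_ax_{a+h}}\big(e_{x_a}e_{x_{a+h}}^T+e_{x_{a+h}}e_{x_a}^T\big).$$
The resulting $\hat G_i$ is unbiased and has $O(N)$ nonzero entries. Its absolute row sums are always at most $\Lambda d_x$. Let $M_i=D^{-1/2}\hat G_iD^{-1/2}$, padded with a zero row and column.

*3. Update $Y_i$.* Estimate each $r_x$ from $T$ columns sampled in proportion to degree. The estimate satisfies $\mathbb E|\tilde r_x-r_x|\le q/\sqrt T$. Define each entry of $Y_{i+1}$ by a projected gradient step with
$$(Q_i)_{xy}=2\cdot1[\tilde r_x>1]-\frac{I_{xy}}\theta\sqrt{\frac{(Y_i)_{yx}+\eta}{(Y_i)_{xy}+\eta}},\qquad\Gamma=\frac2{\theta\sqrt\eta}.$$

By convexity, $J(\tilde X_i,Y_i)-\min J$ is at most
$$G_i\bullet(X_i-X^*)+\|\tilde X_i-X_i\|_W+\sum_{x,y}\frac{d_xd_y}k(Q_i)_{xy}(Y_i-Y^*)_{xy}+2\sum_xd_x|\tilde r_x-r_x|.$$
The shift is chosen afresh in each round, so in expectation we may replace $G_i$ by $\hat G_i$. Averaged over the rounds, the four terms have expectations at most
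$$4N\Lambda\sqrt{\ln(2N)/T},\qquad O(N\Lambda/\sqrt T),\qquad qN\Gamma/\sqrt T,\qquad2qN/\sqrt T.$$
The average of the pairs $(\tilde X_i,Y_i)$ therefore has the stated value.

We store only the sketches, the matrices $M_i$, and the bits $1[\tilde r_x>1]$. The whole history of a pair $(Y_{xy},Y_{yx})$ can be replayed from these with work $O(T^2)$, and a round needs $O(NT)$ pairs. Its sketch needs $O(T^2)$ products with a matrix of $O(NT)$ nonzero entries. Each round thus costs $O(NT^3)$. ∎

Step 2 of hk-convex needs $T=O\big(\varepsilon^{-9}q^4\phi^{-5}\ln(2N)\big)$, using $\theta\ge\varepsilon$. By (6), $q=O_\varepsilon(k^{\phi/(\lambda-\phi)})$. The cost $O(NT^4)$ is then within the bound of Theorem 3. So are the cost (4) of finding $U$ and the cost of evaluating one row of $Y$. Taking $N=\operatorname{vol}(V)$ gives the one-seed bound. This completes the proof of Theorem 3. ∎

A second heat kernel turns positive accuracy into almost complete recall.

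**Corollary 1.** *Let $\gamma=1-\phi/\lambda>0$ and $0<\delta<1$. From $O_{\gamma,\delta}(1)$ seeds, a local algorithm finds $S$ with $\operatorname{vol}(S)=O_{\gamma,\delta}(k)$ and $\mathbb E\pi(S)\ge1-\delta$. If $\phi\ge\lambda$, no fixed number of seeds and no fixed multiple of the volume guarantees $\mathbb E\pi(S)\ge\delta$.*

*Proof.* The second statement follows from Theorem 1.

For the first, run hk-convex independently $r$ times with $\varepsilon=\min\{\gamma,\delta\}/16$. Each selected row of $\hat Y$ has expected $\pi$-mean at least $\gamma/2$. It therefore has $\pi$-mean at least $\gamma/4$ with probability at least $\gamma/4$. Let $f$ be the entrywise maximum of these rows. Then $\langle f,1\rangle\le rk$, and for $r=O_{\gamma,\delta}(1)$ we have $\mathbb E_\pi f\ge\gamma/4$ with probability at least $1-\delta/3$.

In that event Lemma 2 gives $\langle f,g\rangle\ge mc_\varepsilon\gamma/(8\sqrt k)$. Since $m\ge\gamma k$, the component of $H_t^Cf$ along $g$ is at least
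$$3\omega':=e^{-\phi t}c_\varepsilon^2\gamma^2/8$$
everywhere on $K$. The remainder has norm at most $e^{-\lambda t}\sqrt k$. It exceeds $\omega'$ in absolute value on a set of $\pi$-measure at most $e^{-2\lambda t}/(\gamma\omega'^2)$.

This measure is at most $\delta/3$ for some $t=O_{\gamma,\delta}(1/\lambda)$, and then $\omega'=\Omega_{\gamma,\delta}(1)$. Estimate $H_tf$ from below to within $\omega'$ by the truncated iteration, and return the vertices whose estimate is at least $\omega'$. Their volume is at most $rk/\omega'$. The expected fraction missed is at most $2\delta/3+\varepsilon\le\delta$. ∎

## Appendix B. Accuracy of the heat kernel

**Theorem 4.** *Let $C$ be a $(\phi,\lambda,k)$-community with $\kappa\le1$, and put $t_0=3\lambda^{-1}\ln k$. Draw one seed from $\pi$, and draw $t$ uniformly from $[t_0,2t_0]$. Thresholding the heat kernel at a level depending only on $\phi,\lambda,k$ gives a sweep set with*
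$$\mathbb E\,\Delta(S)=O(\kappa/L).$$
*A set with the same guarantee can be computed with work $O(k\lambda^{-2}\log^3k)$. PageRank with $\alpha=t_0/(1+t_0)$ has a sweep set with $\mathbb E\Delta(S)=O(\kappa)$.*

*Proof.* If $\kappa>1/40$, the empty set suffices. Otherwise put
$$\delta=\min\big\{\tfrac1{40},\ \max\{\kappa,(\ln k)^{-1/4}\}\big\}.$$
Then $\delta\ge\kappa\ge\phi$ and $\delta\ge k^{-2}$. Write $u_t(x,y)=k\,p_t(x,y)$.

Let $\hat u$ be any estimate with $u_t(s,\cdot)-\delta\le\hat u\le u_t(s,\cdot)$, and let $S=\{y:\hat u_y\ge1-10\delta\}$. The work bound follows from (4). We bound three sources of error.

**Members that are missed.** Let $K=\{x\in C:\sqrt k\,g_x\ge1-\delta\}$. By Lemma 1, $\operatorname{vol}(C\setminus K)\le2\phi k/(\lambda\delta^2)$. For $s,y\in K$, inequality (13) gives
$$u_t(s,y)\ge(1-6\kappa)(1-\delta)^2-k^{-2}\ge1-9\delta.\tag{16}$$
So $K\subseteq S$ whenever $s\in K$. It follows that $\mathbb E\operatorname{vol}(C\setminus S)=O(\phi k/(\lambda\delta^2))$.

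**Outsiders with a high average score.** Let
$$B_t=\{y\notin C:(H_t1_C)_y\ge1-12\delta\}.$$
Put $v(t)=H_t^{V\setminus C}1$, the probability of avoiding $C$ until time $t$. Then $0<v\le1$, and $v_y\le12\delta$ on $B_t$. Pairing opposite directions of each edge gives
$$\frac d{dt}\sum_{y\notin C}d_y\ln v_y=\sum_{y,z\notin C}A_{yz}\frac{v_z}{v_y}-\operatorname{vol}(V\setminus C)\ge-\partial(C).$$
Integrating from $v(0)=1$, we obtain
$$\operatorname{vol}(B_t)\le\frac{t\,\partial(C)}{\ln(1/(12\delta))}\le\frac{6\kappa k}{\ln(1/(12\delta))}=O(\kappa k/L).$$

**Outsiders favored by the particular seed.** Fix $y\notin C$. The function $w_x=1+u_t(x,y)$ is at least 1 and satisfies $d_x\dot w_x=\sum_zA_{xz}(w_z-w_x)$. By (2) and the gap condition,
$$\frac d{dt}\sum_{x\in C}d_x\ln w_x\ge\lambda m\,V_t(y)-\sum_{x\in C,\,z\notin C}A_{xz}\,u_t(x,y),$$
where $V_t(y)=\operatorname{Var}_{x\sim\pi}\ln(1+u_t(x,y))$.

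Multiply by $d_y$, sum over $y\notin C$, and integrate over $[0,2t_0]$. The sum of logarithms starts at zero. By $\ln(1+u)\le u$ and (3), it ends at no more than $2t_0k\,\partial(C)$. The boundary term contributes at most the same amount, since $\sum_yd_yu_t(x,y)=k$. For $t$ uniform in $[t_0,2t_0]$, this gives
$$\mathbb E_t\sum_{y\notin C}d_yV_t(y)\le\frac{4k\,\partial(C)}{\lambda m}\le\frac{5\phi k}\lambda.\tag{17}$$

Now suppose $y\notin C\cup B_t$. Then
$$\mathbb E_{s\sim\pi}u_t(s,y)\le(H_t1_C)_y/\theta\le1-11\delta.$$
By Jensen's inequality, $\ln(1+u_t(s,y))$ has mean at most $\ln(2-11\delta)$. If $y\in S$, it exceeds that mean by at least $\delta/2$. Chebyshev's inequality bounds the probability of this by $4V_t(y)/\delta^2$. By (17), such vertices have expected volume at most $20\phi k/(\lambda\delta^2)$.

Adding the three contributions gives
$$\mathbb E\Delta(S)=O\Big(\frac\kappa L+\frac\phi{\lambda\delta^2}\Big)=O\Big(\frac\kappa L+\frac\kappa{\sqrt{\ln k}}\Big)=O\Big(\frac\kappa L\Big).$$

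**PageRank.** For $\alpha=t_0/(1+t_0)$, the PageRank vector is the average of heat kernels over an exponential time of mean $t_0$. Apply (16) with $\delta=1/40$. For $s,y\in K$, the degree-normalized PageRank value is at least
$$\frac{(e^{-1}-e^{-2})(1-9/40)}k>\frac1{6k}.$$
By (3), the expected mass outside $C$ is at most $t_0\partial(C)/m\le4\kappa$. Thresholding at $1/(6k)$ therefore has expected error $O(\kappa)$. ∎
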